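# Evidence Width Determines the Complexity of Approximate Bayesian Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two structural restrictions are known to make inference tractable in belief networks without extreme conditional probabilities: small treewidth, and a small number of evidence nodes. We prove that both are special cases of one restriction, and that no weaker restriction suffices.

The *evidence width* $\kappa$ is defined like treewidth, except that a bag is charged for the number of disjoint directed paths that lead from it to the evidence. It can be constant when both the treewidth and the evidence set are polynomially large. For an $n$-node network with $q$ values per node and local variance bound $\sigma$, we approximate every inference within relative error $\epsilon$ in time $(q\sigma)^{O(\kappa)}n^{O(1)}\epsilon^{-2}$.

The exponent is nearly optimal for *every* graph and *every* evidence set. It must be at least $\kappa^{1-o(1)}$ under the randomized exponential-time hypothesis, and $\Omega(\kappa/\log\kappa)$ under its gap version. Under the first hypothesis, therefore, a class of structures admits polynomial-time approximate inference if and only if its evidence width is bounded.

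**Keywords:** Bayesian inference, approximation, belief networks, treewidth

## 1 Approximation Algorithms and Network Structure

The junction-tree algorithm computes inferences exactly, in time exponential in the treewidth of the moral graph [20]. When the tables are arbitrary, large treewidth is known to cause hardness, for constraint satisfaction [12, 25], for undirected models [6], and for belief networks [19]. Approximation is **NP**-hard even with one evidence node [7].

Dagum and Luby [8] found a second source of tractability. They measured how extreme the tables are by the *local variance bound* (LVB) $\sigma$. They then showed that a form of likelihood weighting handles an evidence set $\mathcal E$ with about $\sigma^{|\mathcal E|}$ samples, whatever the treewidth. They also constructed networks with small LVB and $n^\gamma$ evidence nodes on which approximation is **NP**-hard. Later work combined likelihood weighting with exact computation [2] and studied other parameters of the problem [3, 18]. To our knowledge, it has remained open which graphs, with which evidence sets, are tractable once extreme probabilities are excluded. We answer that question for the following problem.

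INSTANCE: A *structure* $(D,\mathcal E)$, where $D$ is a directed acyclic graph on a set $V$ of $n$ nodes and $\emptyset\ne\mathcal E\subseteq V$; a table $P_v$ for each node $v$, which has at most $q$ values ($q\ge2$); observed values $e$; and a number $\sigma$ such that
$$P_v(a\mid y)\le\sigma\,P_v(a\mid y')$$
for all nodes $v$, values $a$, and parent instantiations $y,y'$.

APPROXIMATION: An estimate of $Z=\mathbf{Pr}[\mathcal E=e]$, or of $\mathbf{Pr}[X=x\mid\mathcal E=e]$, that has relative error at most $\epsilon$ with probability at least $1-\delta$.

An algorithm may ask for any table entry, so the in-degree need not be bounded. Our upper bounds count such requests and arithmetic operations. The bit lengths that arise are polynomial in this count and in the bit length of an entry.

We define the evidence width $\kappa$ of a structure in Section 2. In Section 3, we construct an algorithm whose cost is $(q\sigma)^{O(\kappa)}$ times a polynomial (Theorem 6). In Section 4, we prove nearly matching conditional lower bounds for each individual structure (Theorem 10), and we obtain the classification (Corollary 11). We also prove **NP**-hardness for every constructible family with $\kappa\ge n^\gamma$, even when nodes have a constant number of values (Theorem 12).

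Several ingredients come from earlier work. Marx [26] measures bags by a submodular function, and our lower bound follows his method of turning large width into a flow and a flow into an embedding [25]. Our decomposition is the recursion for directed treewidth [16], applied to Shachter's Bayes-ball graph [27]. The algorithm combines recursive conditioning [9] with divide-and-conquer resampling [22]. Its second moment is expanded according to where two samples coincide, as in [5].

## 2 Treewidth Versus Evidence Width

We make three standard simplifications, none of which changes $Z$.

- We substitute $e$ into the tables and delete the arcs that leave $\mathcal E$.
- We then delete the nodes that have no directed path to $\mathcal E$.
- We delete values of probability zero. By the LVB, such a value has probability zero in every row. If it is an observed value, then $Z=0$ and we stop.

Thus evidence nodes are sinks, and all entries are positive. Every instantiation below agrees with $e$. We write $P_v(x)$ for the entry of $P_v$ that an instantiation $x$ selects. Let $G$ be the undirected graph underlying $D$; we do not moralize it.

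The *shadow* $\mathrm{sh}(C)$ of $C\subseteq V$ is the set of nodes $v$ such that every directed path from $v$ to $\mathcal E$ contains a node of $C$. A path may consist of a single node. Shadows grow with $C$, and $C\subseteq\mathrm{sh}(C)$. Put
$$\rho(B)=\min\{|C|:B\subseteq\mathrm{sh}(C)\}.$$
By Menger's theorem, $\rho(B)$ is the largest number of node-disjoint directed paths from $B$ to $\mathcal E$.

A tree decomposition of $G$ is a tree of node sets, called bags, such that each edge lies in a bag and the bags containing any one node form a nonempty subtree. The *evidence width* is
$$\kappa(D,\mathcal E)=\min_{\text{tree decompositions of }G}\ \ \max_{\text{bags }B}\ \rho(B).$$
Taking $C=\mathcal E$ or $C=B$ shows that $1\le\kappa\le\min\{|\mathcal E|,\ \mathrm{tw}(G)+1\}$.

The width can be far below both bounds. Take disjoint acyclic graphs $A_1,\dots,A_m$ and $B_1,\dots,B_{m-1}$ of any size and shape. Add arbitrary arcs from $A_j\cup A_{j+1}$ into $B_j$, and let the evidence consist of one sink $E_j$ from each $B_j$. The bags $A_j\cup B_j\cup A_{j+1}$ form a decomposition, and the $j$th bag lies in the shadow of $\{E_{j-1},E_j,E_{j+1}\}$. Hence $\kappa\le3$. Yet the treewidth, the number of evidence nodes, and the size of every separator between consecutive parts can all be $n^{\Omega(1)}$.

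The width also depends on the directions of the arcs. Give an evidence child to each top-row node of a $2m\times2m$ grid, and to its bottom right corner. Direct the rows to the right. If the columns point down, the corner shadows everything below the top row, and $\kappa\le4$. If they point up, then $\kappa\ge m$. Indeed, some bag meets every column or every row of the left half of the grid, and in either case it has $m$ disjoint paths to the top row.

The *blocks* of a set $S$ are the connected components of $G-\mathrm{sh}(S)$. Two facts follow from the definition.

- **(F1)** A directed path to $\mathcal E$ that avoids $S$ lies within one block of $S$.
- **(F2)** A parent of a node in a block of $S$ lies in that block or in $S$.

We say that $S$ *separates* $A$ from $B$ if no block of $S$ meets both. We call $S$ *balanced* for $C$ if each block of $S$ contains at most $2|C|/3$ nodes of $C$. Both properties persist when $S$ grows.

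The *Bayes-ball graph* $H$ has two vertices, $v^\downarrow$ and $v^\uparrow$, for each node $v$. Its arcs are:

- $u^\downarrow\to v^\downarrow$ and $v^\uparrow\to u^\uparrow$, for each arc $u\to v$ of $D$;
- a *turn* $v^\uparrow\to v^\downarrow$, for each node $v$;
- a *bounce* $v^\downarrow\to v^\uparrow$, for each $v\in\mathcal E$.

A *wire* from $u$ to $v$ is a directed walk in $H$ from $u^\downarrow$ to $v^\uparrow$. Each occurrence of either copy of a node is a *visit* to that node. Reversing a wire and exchanging the two copies gives a wire from $v$ to $u$. Two wires can be joined end to end by a turn.

**Lemma 1** *Nodes $u$ and $v$ lie in a common block of $S$ if and only if some wire from $u$ to $v$ does not visit $S$.*

PROOF In a wire, every maximal run of $\downarrow$ vertices ends at a bounce, and every maximal run of $\uparrow$ vertices begins at one. So if the wire avoids $S$, each node that it visits has a directed path to $\mathcal E$ that avoids $S$. The wire therefore projects to a walk in $G-\mathrm{sh}(S)$.

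Conversely, delete both copies of $S$ from $H$. For $w\notin\mathrm{sh}(S)$, the vertices $w^\downarrow$ and $w^\uparrow$ can still reach each other. Adjacent nodes have arcs between their copies in both directions. Hence all copies of a block lie in one strong component. □

## 3 Randomized Approximation

We first divide the network into nested pieces. We then sample the pieces from the smallest to the largest.

### 3.1 Decomposition of the Network

For $U\subseteq V$, let $\partial U$ be the set of neighbors of $U$ in $G$ that lie outside $U$. A *plan* is a rooted tree in which each vertex $t$ has a *piece* $U_t\subseteq V$ and two sets $C_t,S_t\subseteq V$, with the following properties.

- **(P1)** The root piece is $V$. The pieces of the children of $t$ are disjoint subsets of $U_t$, and no arc joins two of them. The remainder $M_t$ of $U_t$ is nonempty.
- **(P2)** The set $I_t$ of parents of $U_t$ outside $U_t$ is contained in $C_t$. Also, $\partial U_t\subseteq\mathrm{sh}(C_t)$.
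- **(P3)** $M_t\subseteq\mathrm{sh}(C_t\cup S_t)$. The set $S_t$ contains every node of $M_t$ that is an evidence node or has a child in $U_t\setminus M_t$.

The sets $M_t$ partition $V$, so a plan has at most $n$ vertices. Call two vertices *incomparable* if neither is an ancestor of the other. Their pieces are disjoint, and no arc joins them.

**Lemma 2** *Suppose that a subroutine, given a set $C$ with $|C|\le3(k+1)$, returns a balanced set for $C$ of size at most $k$. Then at most $n$ calls and polynomial additional time produce a plan with $|C_t|\le3(k+1)$ and $|S_t|\le k+1$. Whenever all these calls succeed, $\kappa\le4(k+1)$.*

PROOF We maintain the invariant that $U_t$ is a union of blocks of $C_t$. At the root, $U_t=V$ and $C_t=\emptyset$.

Given $t$, let $S_t$ be a balanced set for $C_t$ together with one node of $U_t$. For each block $Q$ of $S_t$, put
$$U=(U_t\cap Q)\setminus\mathrm{sh}(C_t\cup S_t),\qquad C=S_t\cup(C_t\cap Q).$$
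If $U$ is nonempty, create a child with these two sets. Balance gives $|C|\le(k+1)+2(k+1)$.

By (F1), a node of $Q$ lies in $\mathrm{sh}(C)$ exactly when it lies in $\mathrm{sh}(C_t\cup S_t)$. In particular, $U$ is disjoint from $\mathrm{sh}(C)$. Now let $u\notin\mathrm{sh}(C)$ be adjacent to a node of $U$. Then $u\notin\mathrm{sh}(S_t)$, so $u\in Q$, and therefore $u\notin\mathrm{sh}(C_t\cup S_t)$. The invariant at $t$ gives $u\in U_t$, and so $u\in U$. Thus the invariant holds at the child.

The remainder is $M_t=U_t\cap\mathrm{sh}(C_t\cup S_t)$. It contains the added node, and distinct blocks are not adjacent, so (P1) holds. The invariant and (F2) give (P2). An evidence node in $M_t$ lies in $C_t\cup S_t$. So does a node of $M_t$ with a child in a child piece, by (P2) for that piece. Since $U_t\cap C_t=\emptyset$, (P3) follows.

For the last claim, consider the bags $M_t\cup\partial U_t$, which lie in $\mathrm{sh}(C_t\cup S_t)$. Every edge of $G$ joins some $M_t$ to some $M_a$, where $a$ is $t$ or an ancestor of $t$. It therefore lies in the bag of $t$. A node $v\in M_a$ occurs in the bag of $a$, and otherwise exactly in the bags of the descendants of $a$ whose pieces are adjacent to $v$. These vertices form a subtree. □

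**Lemma 3** *For any $C\subseteq V$, a balanced set of size at most $2\kappa$ can be found in time $2^{|C|}n^{O(1)}$.*

PROOF If $|C|\le1$, return $C$. Otherwise, consider an optimal tree decomposition. Like every tree decomposition, it has a bag whose removal leaves at most $|C|/2$ nodes of $C$ in each component. Let $S^*$ shadow that bag, with $|S^*|\le\kappa$.

Divide $C$ into classes: one for each block of $S^*$, and a singleton for each node of $C\cap\mathrm{sh}(S^*)$. No class is larger than $|C|/2$. The classes can therefore be grouped into two sets $A$ and $B$, each of size at most $2|C|/3$. By Lemma 1, the at most $2\kappa$ copies of $S^*$ meet every path from $A^\downarrow$ to $B^\uparrow$ in $H$.

The algorithm tries all partitions of $C$ with these size bounds. For each, it computes a minimum vertex cut from $A^\downarrow$ to $B^\uparrow$, allowing terminals in the cut. It returns the nodes that underlie the smallest cut. They separate $A$ from $B$, so they are balanced. □

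We apply Lemmas 2 and 3 for $k=1,2,\dots$ until all calls succeed. This takes time $2^{O(\kappa)}n^{O(1)}$ and gives a plan in which every $C_t$ and $S_t$ has size at most $K=3(k+1)\le6\kappa+3$.

### 3.2 Nested Likelihood-Weighting Algorithm

A *context* of $t$ is an instantiation $c$ of $I_t$. For an instantiation $x$ of $U_t\cup I_t$, define
$$p_t(x)=\prod_{v\in U_t}P_v(x),\qquad Z_t(c)=\sum_{x\text{ extending }c}p_t(x).$$
When a function is applied to a larger instantiation, we restrict the argument. The root has only the empty context, and there $Z_t=Z$.

Let $F_t=M_t\cap S_t$. By (P1) and (P3), each child $s$ of $t$ has $I_s\subseteq I_t\cup F_t$. Fix one row $r_v$ of each table, and put
$$\omega_t(x)=\prod_{v\in F_t}\frac{P_v(x)}{r_v(x_v)}\in[\sigma^{-K},\sigma^K].$$
The algorithm in Figure 1 stores a list of $N$ weighted samples for each vertex and context.

> **Input:** a plan and a sample size $N$.
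>
> For each vertex $t$, children before parents, and for each context $c$ of $t$:
>
> 1. For each instantiation $f$ of $F_t$, set
> $$a(f)=\prod_{v\in F_t}r_v(f_v)\prod_{s\text{ child of }t}\hat Z_s(c,f).$$
> Set $\Lambda=\sum_fa(f)$.
> 2. Repeat $N$ times, independently:
>    - Draw $f$ with probability $a(f)/\Lambda$.
>    - For each child $s$, draw an instantiation of $U_s$ from the list of $s$ in context $(c,f)$, with probability proportional to its weight.
>    - Draw the nodes of $M_t\setminus F_t$ from their tables, in topological order.
>    - Add the resulting instantiation $x$ to the list of $(t,c)$, with weight $\Lambda\,\omega_t(x)/N$.
> 3. Let $\hat Z_t(c)$ be the total weight of this list.
>
> **Output:** the total weight $\hat Z$ of the root list.

Figure 1: The nested likelihood-weighting algorithm.

#### 3.2.1 Proof of Polynomial Runtime

Because the lists are reused, two samples can share their values on entire pieces. The next lemma bounds the effect of such sharing. The bound does not depend on the sizes of the pieces, or on the number of arcs that leave them.

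**Lemma 4** *Let $J$ be a set of pairwise incomparable proper descendants of $t$. Put $U_J=\bigcup_{s\in J}U_s$ and $I_J=\bigcup_{s\in J}I_s$. For every instantiation $x$ of $U_t\cup I_t$,*
$$\prod_{s\in J}Z_s(x)\ \sum_{y}\ \prod_{v\in U_t\setminus U_J}P_v(y)\ \le\ \sigma^{K|J|}Z_t(x),$$
*where $y$ ranges over the instantiations of $U_t\cup I_t$ that agree with $x$ on $I_t\cup I_J\cup U_J$.*

PROOF No arc joins two of the pieces, so $I_J\cap U_J=\emptyset$. For an instantiation $z$ of $U_J$, let $h(z)$ be the displayed sum over $y$, with $y$ equal to $z$ on $U_J$ and to $x$ on $I_t\cup I_J$. Then
$$\sum_zh(z)\prod_{s\in J}p_s(z,x_{I_J})\le Z_t(x),\qquad\sum_z\prod_{s\in J}p_s(z,x_{I_J})=\prod_{s\in J}Z_s(x).$$
The inequality holds because its left side is part of the sum that defines $Z_t(x)$. It therefore suffices to prove that $h(z)\le\sigma^{K|J|}h(z')$ for all $z$ and $z'$.

Let $C=\bigcup_{s\in J}C_s$. For each $v\in C$ whose table occurs in $h$, replace $P_v(y)$ by the largest probability that any row gives to $y_v$. The resulting function $h^*$ satisfies $h\le h^*\le\sigma^{K|J|}h$. We show that $h^*$ is constant.

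Let $R$ be the set of nodes reached from $U_J$ by a directed path of positive length whose nodes after the first lie in $U_t\setminus(U_J\cup C)$. The second node of such a path belongs to $\partial U_s$ for some $s\in J$, and hence to $\mathrm{sh}(C)$ by (P2). So $R$ contains no evidence node. It is also disjoint from $I_J\subseteq C$ and from $I_t$. Thus every node of $R$ is summed over all its values.

A node of $U_t\setminus U_J$ with a parent in $U_J\cup R$ belongs to $R$ or to $C$. Consequently, the only factors of $h^*$ that involve $U_J\cup R$ are the tables of the nodes in $R$. Summing over $R$ in reverse topological order turns their product into 1. What remains does not depend on $z$. □

**Lemma 5** *Let $\lambda=\sigma^{3K}/N$. Then $\mathbf E\hat Z=Z$ and $\mathbf E\hat Z^2\le(1+\lambda)^nZ^2$.*

PROOF Let $g_t(x)$ be the total weight of $x$ in the list of $t$ for the context of $x$. Put
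$$\tilde g_t(x)=\prod_{v\in M_t}P_v(x)\prod_{s\text{ child of }t}g_s(x),\qquad\tilde Z_t(c)=\sum_{x\text{ extending }c}\tilde g_t(x).$$

Condition on the lists of the children. One repetition of step 2 produces $x$ with probability $\tilde g_t(x)/(\Lambda\omega_t(x))$. Hence the conditional mean of $g_t(x)$ is $\tilde g_t(x)$. Different children have independent lists, so induction gives $\mathbf Eg_t(x)=p_t(x)$. In particular, $\mathbf E\hat Z=Z$.

The probabilities in one repetition sum to 1, so $\Lambda\le\sigma^K\tilde Z_t(c)$. Every weight is therefore at most $\sigma^{2K}\tilde Z_t(c)/N$. Distinct repetitions, in the same or in different contexts, are conditionally independent. It follows that
$$\mathbf E[g_t(x)g_t(y)]\le\mathbf E[\tilde g_t(x)\tilde g_t(y)]+\chi_t(x,y)\,\frac{\sigma^{2K}}N\,\mathbf E[\tilde g_t(x)\tilde Z_t(x)],\tag{1}$$
where $\chi_t(x,y)$ is 1 if $x$ and $y$ agree on $U_t\cup I_t$, and is 0 otherwise. Independence of the children also gives
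$$\mathbf E[\tilde g_t(x)\tilde g_t(y)]=\prod_{v\in M_t}P_v(x)P_v(y)\prod_{s\text{ child of }t}\mathbf E[g_s(x)g_s(y)].\tag{2}$$

Let $d_t$ be the number of proper descendants of $t$. We prove by induction that
$$\mathbf E[\tilde g_t(x)\tilde Z_t(x)]\le(1+\lambda)^{d_t}\,p_t(x)Z_t(x).\tag{3}$$
Start from (2), and apply (1) to each child. Bound the second term of (1) by the induction hypothesis, and expand the first term by (2) again. Continue down the tree. The vertices at which a term of this expansion uses the second term of (1) form a set $J$ of pairwise incomparable proper descendants of $t$. Thus
$$\mathbf E[\tilde g_t(x)\tilde g_t(y)]\le p_t(x)\sum_J\ \prod_{v\in U_t\setminus U_J}P_v(y)\ \prod_{s\in J}\left(\chi_s(x,y)\,Z_s(x)\,\frac{\sigma^{2K}}N(1+\lambda)^{d_s}\right).$$
Sum over all $y$ that have the same context as $x$, and apply Lemma 4 to each $J$. We obtain
$$\mathbf E[\tilde g_t(x)\tilde Z_t(x)]\le p_t(x)Z_t(x)\sum_J\prod_{s\in J}\lambda(1+\lambda)^{d_s}.$$
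The last sum equals $(1+\lambda)^{d_t}$. To see this, write $(1+\lambda)^{d_t}$ as the sum of $\lambda^{|T|}$ over all sets $T$ of proper descendants, and group the sets $T$ by their topmost vertices. This proves (3).

Finally, sum (1) at the root over all $x$ and $y$, and use (3) in both terms. The result is at most $(1+\lambda)^{d_t+1}Z^2$, and $d_t+1\le n$. □

**Theorem 6** *On a structure of evidence width $\kappa$, we can approximate $\mathbf{Pr}[\mathcal E=e]$ and any inference $\mathbf{Pr}[X=x\mid\mathcal E=e]$ within relative error $\epsilon\le1$, with failure probability at most $\delta$, in time*
$$(q\sigma)^{O(\kappa)}\,n^{O(1)}\,\epsilon^{-2}\ln(2/\delta).$$
*Within the same time, we can draw an instantiation of all nodes whose distribution is within total variation distance $\epsilon$ of the posterior. Neither $\kappa$ nor a decomposition need be supplied.*

PROOF Find a plan as in Section 3.1, and take $N=\lceil16n\sigma^{3K}/\epsilon^2\rceil$. By Lemma 5,
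$$\mathbf{Var}\,\hat Z\le(\exp(\epsilon^2/16)-1)Z^2\le\epsilon^2Z^2/8.$$
By Chebyshev's inequality, one run fails with probability at most $1/8$. The median of $O(\ln(2/\delta))$ runs fails with probability at most $\delta$. There are at most $nq^K$ lists, and each costs $(q^K+qN)n^{O(1)}$ operations to build and to prepare for sampling.

Adding $X$ to the evidence raises the width by at most 1. Indeed, we may add $X$ to each shadowing set, and add to every bag the previously deleted ancestors of $X$ and $X$ itself. We estimate $\mathbf{Pr}[X=x,\mathcal E=e]$ and $Z$ within relative error $\epsilon/3$, and divide.

To sample, draw one member of the root list in proportion to its weight. This yields $x$ with probability $\mathbf E[g(x)/\hat Z]$, where $g$ is the root's weight function. The posterior probability of $x$ is $\mathbf E[g(x)/Z]$. The absolute differences sum to at most $\mathbf E|1-\hat Z/Z|\le\epsilon$. We draw the deleted nodes afterward by forward simulation. □

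#### 3.2.2 Discussion of the Nested Algorithm

The time is polynomial when $\kappa$ is constant and $q$ and $\sigma$ are polynomial. It is also polynomial when $q$ and $\sigma$ are constant and $\kappa=O(\log n)$. The evidence may be exponentially improbable in either case.

The analysis uses the LVB only at nodes of the sets $S_t$, since each $C_t$ consists of such nodes. All other tables may be extreme. For the one-vertex plan with $S_t=\mathcal E$, the algorithm is likelihood weighting, and this remark is the corresponding observation of Dagum and Luby [8].

## 4 Complexity of Approximation

We now show that every structure of large evidence width can simulate a constraint problem. A *constraint problem* has variables over an alphabet $\Sigma$, with $|\Sigma|\ge2$, and $m$ constraints, each on two distinct variables. Every variable occurs in at least one and at most $\Delta$ constraints, where $\Delta$ is a constant. The problem is *$\tau$-unsatisfiable* if every assignment violates at least $\tau m$ constraints. The appendix states the published results and the hypotheses that we use.

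### 4.1 Flows of Wires

**Lemma 7** *Let $k\ge2$ and $4(k+1)<\kappa$. In expected polynomial time, we can find a set $W$ with $2k/3<|W|\le3(k+1)$, and a distribution on wires from $a$ to $b$ for each ordered pair of distinct nodes $a,b\in W$, with the following properties. Each wire is a simple path in $H$. The wire of a uniformly random pair makes $O(\log k/k)$ expected visits to each node.*

PROOF We describe a subroutine for Lemma 2 that either returns a balanced set or finds the required distributions. Since $\kappa>4(k+1)$, some call must do the latter.

If $|C|\le k$, return $C$. Otherwise, start with $W=C$ and $S=\emptyset$. While $|W|>2|C|/3$, seek a partition of $W$ into nonempty parts $A$ and $B$ that are separated by at most $\min(|A|,|B|)/6$ nodes. Add those nodes to $S$, and remove the smaller part from $W$.

If this loop ends, then $|C|/3<|W|\le2|C|/3$, and $S$ separates $W$ from $C\setminus W$. So $S$ is balanced, and $|S|\le|C|/9\le k$.

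It remains to carry out one step. Let $w=|W|$. If $W$ meets two components of $G$, the empty set separates it into two parts. Otherwise, Lemma 1 joins every pair by a wire. Solve the multicommodity-flow linear program that minimizes the largest expected number $\beta$ of visits to a node, and decompose the flow into simple paths. If $\beta\le c_0\log k/k$, for a large constant $c_0$, we have the required distributions.

If not, duality gives node lengths $\ell\ge0$ with $\sum_v\ell(v)=1$ such that the average of $d(a,b)$ over distinct pairs is $\beta$. Here $d(a,b)$ is the least length of a wire from $a$ to $b$, with every visit counted. Wires can be reversed and joined, so $d$ is a pseudometric once we set $d(a,a)=0$. By Section A.1, we can find a nonempty set $Y\subseteq W$ such that $\phi(a)=d(Y,a)$ satisfies
$$\sum_{a,b\in W}|\phi(a)-\phi(b)|=\Omega(w^2\beta/\log w).$$
For $r\ge0$, let $A_r=\{a\in W:\phi(a)\le r\}$ and $B_r=W\setminus A_r$. The left side above equals $\int_0^\infty2|A_r||B_r|\,dr$. Hence, for large $c_0$,
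$$\int_0^\infty\min(|A_r|,|B_r|)\,dr=\Omega(w\beta/\log w)>12.$$

For a vertex $z$ of $H$, let $f(z)$ be the least length of a path from $Y^\downarrow$ to $z$, including both ends. Let $S_r$ consist of the nodes that have a copy $z$ with $f(z)-\ell(z)\le r<f(z)$. Then $\int_0^\infty|S_r|\,dr\le2$. So some $r$ has $|S_r|<\min(|A_r|,|B_r|)/6$, and we find it by trying all breakpoints.

We check that $S_r$ separates $A_r$ from $B_r$. Take a wire from $a\in A_r$ to $b\in B_r$. Since $b\notin Y$, we have $f(b^\uparrow)=\phi(b)>r$. Let $z$ be the first vertex of the wire with $f(z)>r$. If $z$ has a predecessor on the wire, then $f(z)-\ell(z)\le r$. Otherwise $z=a^\downarrow$, and $f(z)-\ell(z)\le\phi(a)\le r$, either because $a\in Y$ or by the turn at $a$. In both cases the wire visits $S_r$, and Lemma 1 applies. □

An *embedding* of a constraint problem gives each variable a *home* node, and gives each constraint a wire between the homes of its two variables. Its *load* $L$ is the largest total number of visits to one node.

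**Lemma 8** *Let $k\ge2$ and $4(k+1)<\kappa$. In expected polynomial time, we can find an embedding that meets any chosen one of the following bounds:*

*(a) $L=O(m\log k/k+\log n)$;*

*(b) $L=O(1/\gamma)$, provided that $k\ge n^\gamma/5$, that $m\le n^{\gamma/2}$, and that $n$ is large in terms of $\gamma$;*

*(c) $L=O((1+m/k)\log^4k)$.*

PROOF Take $W$ from Lemma 7, and let $\beta=O(\log k/k)$ bound the expected number of visits. Extend the distributions to a pair $(a,a)$ by following a wire to a uniformly random $b\ne a$ and returning along its reverse.

Choose the homes independently and uniformly in $W$, and then draw the wires. Each wire visits a given node at most 4 times, and at most $2\beta$ times in expectation. Divide the constraints into $2\Delta$ matchings. Within one matching, the wires are independent.

The Chernoff bound and a union bound over nodes and matchings give (a). For (b), the probability that $j$ wires of one matching visit a given node is at most $(2\beta m)^j\le n^{-\gamma j/3}$. Take $j=\lceil6/\gamma\rceil$ and apply the same union bound.

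For (c), we must avoid a union bound over all $n$ nodes. Discard one node of $W$ if needed to make $|W|$ even. Given a bisection $(A,B)$ of $W$, send $1/|B|$ units of flow along the distribution of each pair in $A\times B$. Each vertex of $A^\downarrow$ then supplies one unit, each vertex of $B^\uparrow$ receives one unit, and each vertex of $H$ carries $O(\log k)$ units. By integrality of single-commodity flow, some perfect matching between $A$ and $B$ is realized by wires of load $O(\log k)$.

By Section A.1, $O(\log^2k)$ such matchings form an expander on $W$. The wires of its edges have total load $O(\log^3k)$. Again by Section A.1, a random pair can be routed in this expander so that each edge is used with probability $O(\log k/k)$. We route a pair $(a,a)$ back and forth along the edge of $a$ in the first matching. Now repeat the argument for (a), with the union bound over the $O(k\log^2k)$ edges. Each edge is used $O((1+m/k)\log k)$ times. Replacing the edges by their wires gives (c).

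In each case we can check the load, so we repeat the construction until it succeeds. □

### 4.2 Network Implementation

Without extreme probabilities, any node on a wire may report a false value. We make such faults rare enough that they cannot conceal a constant fraction of violated constraints.

**Lemma 9** *Fix $\tau>0$. From a constraint problem and an embedding of load $L$, we can construct a network on $(D,\mathcal E)$ with $q\le|\Sigma|^L$ and $\sigma\le8n|\Sigma|^{O(L)}$, and a number $\theta$, such that*

- *$Z\ge7\theta/8$ if the problem is satisfiable;*
- *$Z\le\theta/7$ if the problem is $\tau$-unsatisfiable.*

*Each table entry is computable in time polynomial in $n$ and $|\Sigma|^L$.*

PROOF Cut each wire at its bounces and turns. Each part, read along the arcs of $D$, is a directed path that ends at an evidence node. We call it a *track*. A wire with $b$ bounces has $2b$ tracks. Tracks $2l-1$ and $2l$ end at the $l$th bounce, and tracks $2l$ and $2l+1$ start at the $l$th turn.

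Place a symbol $\xi_i$ at the home of each variable $i$. On the wire of a constraint $(i,j)$, place new symbols $\zeta_1,\dots,\zeta_{b-1}$ at the turns, and write $\zeta_0=\xi_i$ and $\zeta_b=\xi_j$. Track $2l-1$ is meant to carry $\zeta_{l-1}$, and track $2l$ is meant to carry $\zeta_l$. The $l$th bounce *tests* the two values that arrive. For $l<b$, it tests equality. For $l=b$, it tests the constraint. Let $T$ be the total number of equality tests.

The value of an unobserved node has one coordinate in $\Sigma$ for each track through it. In normal operation, the node draws the symbols placed at it, independently and uniformly, and writes them on the tracks that start there. It copies every other coordinate from the preceding node of the track.

An evidence node is binary, and its observed value is 1. In normal operation, it carries out the same steps internally and performs its tests. It outputs a fair bit if all the tests pass, and outputs 0 otherwise.

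Each node is independently *faulty* with probability
$$\eta=\frac1{8n}\,|\Sigma|^{-(1+\lceil2/\tau\rceil)L}.$$
A faulty node outputs a uniformly random value. These rules define the tables. An entry is an average over at most $L$ symbols, and the LVB is at most $|\Sigma|^L/\eta$. The arcs and nodes that Section 2 deleted are restored and ignored. We have
$$Z=2^{-|\mathcal E|}\,\mathbf{Pr}[\text{all tests at nonfaulty evidence nodes pass}].$$
Put $\theta=2^{-|\mathcal E|}|\Sigma|^{-T-2m}$.

Suppose that the problem is satisfiable. No node is faulty with probability at least $7/8$. There are at most $2m$ variables, so $\xi$ is a solution with probability at least $|\Sigma|^{-2m}$. Given these events, all tests pass with probability $|\Sigma|^{-T}$. Hence $Z\ge7\theta/8$.

Suppose instead that the problem is $\tau$-unsatisfiable. We may assume that faulty nodes also draw their symbols. Fix $\xi$ and a set of $j$ faulty nodes. Call a test *intact* if neither of its tracks contains a faulty node. An intact test sees the intended symbols, and it must pass. Each visit belongs to one track, and each track belongs to one test, so at most $Lj$ tests are not intact.

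If $Lj<\tau m$, then some violated constraint has only intact tests, and they cannot all pass. In any case, each intact equality test $\zeta_l=\zeta_{l-1}$ fixes its own new symbol $\zeta_l$. So the intact tests all pass with probability at most $|\Sigma|^{-T+Lj}$. Therefore
$$Z\le2^{-|\mathcal E|}|\Sigma|^{-T}\sum_{j\ge\tau m/L}\left(n\eta|\Sigma|^L\right)^j\le\theta\sum_{j\ge1}8^{-j}=\theta/7.\qquad\square$$

### 4.3 Proof of the Lower Bounds

An estimate of $Z$ with relative error $1/2$ distinguishes the two cases of Lemma 9. Below, ETH and Gap-ETH denote the randomized hypotheses of Section A.2, and algorithms succeed with probability at least $2/3$.

**Theorem 10** *Assume ETH. There is a function $h(\kappa)=\kappa^{1-o(1)}$ with the following property. Fix any structure, and let $\kappa$ be its evidence width. If a randomized algorithm approximates $Z$ within relative error $1/2$ on all networks with that structure, in time $O((q\sigma)^a)$, then $a\ge h(\kappa)$. Under Gap-ETH, we can take $h(\kappa)=\Omega(\kappa/\log\kappa)$.*

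PROOF We may assume that $\kappa$ is large. Let $k=\lfloor\kappa/5\rfloor$. The structure is fixed, so $n$ is a constant.

Given a 3-SAT formula with $\nu$ clauses, apply the reduction of Section A.2 with parameter $k$. It gives a constraint problem with $m\le k^{1+o(1)}$ and $|\Sigma|\le2^{\nu/k^{1-o(1)}}$. Lemma 8(c) embeds this problem with load $k^{o(1)}$. In the network of Lemma 9, both $q\sigma$ and the cost of computing an entry are $O(2^{\nu/k^{1-o(1)}})$. The algorithm thus decides the formula in time
$$2^{(a+O(1))\nu/k^{1-o(1)}}\,\nu^{O(1)}.$$
ETH forces $a+O(1)\ge k^{1-o(1)}$.

Under Gap-ETH, we start instead from a constraint problem with $m=O(\nu)$ and $|\Sigma|=O(1)$. Lemma 8(a) gives $L=O(\nu\log k/k)$ for large $\nu$. The total time is $2^{O((a+1)\nu\log k/k)}$, so $a+1=\Omega(k/\log k)$. □

**Corollary 11** *Assume ETH. For any class of structures, the following are equivalent, where polynomial time means time polynomial in $n$, $q$, $\sigma$ and $\epsilon^{-1}$.*

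1. *The class has bounded evidence width.*
2. *Inferences $\mathbf{Pr}[X=x\mid\mathcal E=e]$ have randomized relative approximations in polynomial time.*
3. *They have randomized approximations with absolute error $\epsilon$ in polynomial time.*
4. *The probability $\mathbf{Pr}[\mathcal E=e]$ has a randomized relative approximation in polynomial time.*

*For classes of bounded in-degree, the equivalence also holds when the tables are written out in full.*

PROOF Theorem 6 shows that (1) implies (2), which implies (3). Theorem 10 shows that (4) implies (1).

To derive (4) from (3), we use self-reduction [15]. Fix the unobserved nodes one at a time, in topological order. Conditioning on the earlier nodes has the same effect as replacing their tables by point masses that ignore the parents. This replacement preserves the structure and the bound $\sigma$.

At each step, estimate the posterior probability of each value of the next node within absolute error $\epsilon/(20nq)$, using medians to reduce the failure probability. Choose the value with the largest estimate. Its true probability is at least $0.9/q$, so its estimate has relative error at most $\epsilon/(18n)$. The product of the chosen estimates approximates $\mathbf{Pr}[x\mid e]$ for the final instantiation $x$. We compute $\mathbf{Pr}[x,e]$ from the tables, and divide to obtain $Z$ within relative error $\epsilon$.

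With bounded in-degree, all tables can be written out in time polynomial in $n$ and $q$. □

Theorem 10 lets the number of values grow. When the width is polynomially large, a constant number of values suffices.

**Theorem 12** *Let $\gamma>0$. Suppose that a polynomial-time procedure produces, for each large $n$, an $n$-node structure of evidence width at least $n^\gamma$. Unless $\mathbf{NP}=\mathbf{RP}$, no randomized polynomial-time algorithm approximates $Z$ within relative error $1/2$ on these structures, even for $q=O(1)$ and $\sigma=O(n)$. The constants depend only on $\gamma$.*

PROOF The PCP theorem gives an **NP**-hard gap constraint problem with $|\Sigma|=O(1)$. For an instance with $m$ constraints, take the structure with $n=\lceil m^{2/\gamma}\rceil$ nodes, and let $k=\lceil n^\gamma/5\rceil$. Lemma 8(b) gives an embedding of constant load. Lemma 9 then gives a network with the stated bounds. An approximation algorithm would imply $\mathbf{NP}\subseteq\mathbf{BPP}$, and hence $\mathbf{NP}=\mathbf{RP}$. □

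## 5 Conclusions

Evidence width determines which structures admit approximate inference when the local variance bound is polynomial. The exponent of the running time is $O(\kappa)$ on every structure and, under ETH, at least $\kappa^{1-o(1)}$ on every structure. A densely connected region is costly only when many disjoint directed paths lead from it to the evidence.

Our lower bounds let the LVB grow, and they use nodes with more than two values. They do not classify structures for binary nodes or for a constant LVB. We also leave open the classification in which a prescribed subset of the tables may be extreme.

## Appendix

### A.1: Metrics and Expanders

BOURGAIN'S THEOREM [4, 23]: For a pseudometric $d$ on $w\ge2$ points, one can sample in polynomial time a nonempty set $Y$ such that
$$\mathbf E\,|d(Y,a)-d(Y,b)|=\Omega(d(a,b)/\log w)\quad\text{for all }a,b.$$
Since $|d(Y,a)-d(Y,b)|\le d(a,b)$, an expected $O(\log w)$ trials give one set for which the sum over all pairs is $\Omega(\sum_{a,b}d(a,b)/\log w)$.

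We call a multigraph on $w$ vertices an *expander* if at least $|A|/2$ edges leave every set $A$ of at most $w/2$ vertices.

CUT-MATCHING THEOREM [17]: For even $w$, there is a randomized polynomial-time strategy that proposes $O(\log^2w)$ bisections of $w$ vertices, one at a time, and receives an arbitrary perfect matching across each. With high probability, the union of the matchings is an expander.

LEIGHTON–RAO THEOREM [21]: In an expander, one unit of flow can be sent between every pair of vertices simultaneously, with $O(w\log w)$ units on each edge.

### A.2: Gap Constraint Problems

ETH [14] asserts that, for some $c>0$, no randomized algorithm decides 3-SAT formulas with $\nu$ clauses in time $O(2^{c\nu})$. Gap-ETH [11, 24] makes the same assertion about distinguishing satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses.

The standard clause-variable construction and degree reduction [10] convert tests of constant arity into a constraint problem as defined in Section 4. They change the number of constraints, the gap, and $\log|\Sigma|$ by constant factors. We thus have the following statements, with absolute constants $\tau$ and $\Delta$.

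- It is **NP**-hard to distinguish satisfiable from $\tau$-unsatisfiable problems over a constant alphabet. This is the PCP theorem; see [10].
- Under Gap-ETH, the same task requires time $2^{\Omega(m)}$.
- For each large fixed $k$, there is a reduction from 3-SAT formulas with $\nu$ clauses, $\nu$ large, to constraint problems with $m\le k^{1+o(1)}$ and $|\Sigma|\le2^{\nu/k^{1-o(1)}}$. It runs in time polynomial in $\nu$ and $|\Sigma|$. It maps satisfiable formulas to satisfiable problems, and all other formulas to $\tau$-unsatisfiable problems [13, Theorem 1.8]. Here $o(1)$ tends to 0 as $k$ grows.

Bafna, Karthik, and Minzer [1] have since reduced the $k^{o(1)}$ loss for gap constraint problems to a polylogarithmic one. Lemma 8(c) loses only a factor $O(\log^4k)$, so sharper reductions of this form sharpen Theorem 10 correspondingly.
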